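# Posterior CLTs in low SNR Bayesian linear regression up to the proportional regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove central limit theorems for one-dimensional projections of the posterior, and of the posterior mean, in linear regression with a white noise design and a possibly misspecified product prior. Lee, Deb and Mukherjee obtained such theorems for $p\ll n^{2/3}$. We cover every $p=o(n)$ under their assumptions. For designs with zero third moment we also cover $p/n\to\kappa\in(0,\infty)$, at every noise level if the prior is log-concave, and under an explicit spectral condition otherwise. The projection is centered at the solution of the TAP equations, and its variance is their linear response. Both are computable from the data, and they give valid credible intervals. We also compute the bias of the Mean-Field centering, which shows that $n^{2/3}$ is the exact threshold for that centering.

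## 1. Introduction

Consider the linear model $y=X\beta+\varepsilon$, where $X$ is an $n\times p$ design, $\varepsilon\sim N(0,\sigma^2I_n)$, and $\sigma$ is known. If the coefficients are given an i.i.d. prior $\mu$ on $[-1,1]$, the posterior is
$$\nu(d\beta)\propto \exp\big(-\tfrac12\beta^\top\Sigma\beta+c^\top\beta\big)\,\mu^{\otimes p}(d\beta),\qquad \Sigma=\frac{X^\top X}{\sigma^2},\quad c=\frac{X^\top y}{\sigma^2}.\tag{1.1}$$
When $\Sigma$ has bounded operator norm, $\nu$ does not contract and the Bernstein–von Mises theorem does not apply. For a delocalized unit vector $q$, one can still ask for the limit laws of the projection $q^\top\beta$ under $\nu$ and of its Bayes estimator $\delta=\mathbb E_\nu[q^\top\beta]$.

Lee, Deb and Mukherjee (2025a, Theorem 3.1) answered both questions for designs with i.i.d. sub-Gaussian entries when $p\ll n^{2/3}$. They center $q^\top\beta$ at the Mean-Field approximation and use their Berry–Esseen bounds for random field Ising models (2025b). They conjecture that $n^{2/3}$ is a hard threshold. Their open problems include the range $n^{2/3}\ll p\ll n$ and the removal of the high-temperature assumption. Lee and Deb (2026) treat projections under an estimated prior, again for $p\ll n^{2/3}$, and find a transition at the same scale for an empirical Bayes estimator of the prior.

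For $p\asymp n$, the results known to us do not reach the scale of $q^\top\beta$. Barbier et al. (2021) compute the mean squared error under a mismatched Gaussian prior. Sáenz and Sur (2026) describe finitely many coordinates of the posterior for Gaussian designs and strongly log-concave priors. Celentano et al. (2023) and Li et al. (2022) justify the Thouless–Anderson–Palmer (TAP) description of the posterior mean in well-specified models, up to Euclidean error $o(\sqrt p)$. Liu and Yu (2026) obtain error $O_P(1)$ for the spherical prior. A centering for $q^\top\beta$ needs error $o_P(1)$ in the direction $q$. For CLTs in high-temperature Ising and Sherrington–Kirkpatrick models, see Fang, Xie and Zhao (2025).

### 1.1. Main contributions

- Theorem 3.1 proves the posterior CLT for $p/n\to\kappa\in[0,\infty)$, with a data-driven centering and variance. For $\kappa=0$ it adds no assumption to those of Lee, Deb and Mukherjee, so it settles the range $n^{2/3}\lesssim p\ll n$. For log-concave priors it has no temperature restriction and allows $p>n$.
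- Theorem 3.2 gives the CLT for $\delta$, with explicit deterministic centering and variance.
- Theorem 3.3 identifies the bias of the Mean-Field centering at order $p^{3/2}/n$. The conjectured threshold is therefore correct for that centering, although asymptotic normality continues beyond it.
- Corollary 4.1 gives credible intervals and their coverage under misspecification.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The contraction of a tensor $A$ with $M$ is $A[M]$. Constants in $\lesssim$ do not depend on $n$, $p$ or coordinate indices. The statement $U=O_{L^k}(a)$ means $(\mathbb E\|U\|^k)^{1/k}\lesssim a$. For vectors, $o_P$ and $O_P$ refer to $\|\cdot\|$. Throughout, $Z\sim N(0,1)$, $\lambda=\sigma^{-2}$, and $d_{BL}$ is the bounded Lipschitz distance. If $V\le0$, then $N(0,V)$ means the point mass at $0$.

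## 2. Setup and preliminary results

### 2.1. Assumptions

**Assumption 2.1 (design and data).** We have $p\to\infty$ and $p/n\to\kappa\in[0,\infty)$. The variables $\sqrt nX_{ai}$ are i.i.d. from a fixed sub-Gaussian law with mean $0$, variance $1$ and third moment $\mathfrak c_3$. If $\kappa>0$, then $\mathfrak c_3=0$. The data are $y=X\beta^\star+\varepsilon$, with $\varepsilon\sim N(0,\sigma^2I_n)$ independent of $X$. The vectors $\beta^\star$ and $q$ are deterministic, with $\sum_i(\beta_i^\star)^4=O(p)$, $\|q\|=1$ and $\|q\|_\infty\to0$.

**Assumption 2.2 (prior).** The prior $\mu$ is a nondegenerate law on $[-1,1]$, and one of the following holds:

- (LC) $\mu$ has a log-concave density;
- (HT) $\sigma^2>(1+\sqrt\kappa)^2-(1-\sqrt\kappa)_+^2$.

For $\kappa\le1$, (HT) reads $\sigma^2>4\sqrt\kappa$. **It is automatic when $\kappa=0$.** Condition (LC) includes the uniform prior and restricts neither $\kappa$ nor $\sigma$.

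Fix $a_+>\lambda(1+\sqrt\kappa)^2$. Under (HT) with $\kappa<1$, fix $0<a_-<\lambda(1-\sqrt\kappa)^2$; otherwise put $a_-=0$. Under (HT) we choose these numbers so that, for large $p$,
$$a_+-a_-<1,\qquad \lambda-a_-\le\tfrac12,\qquad \lambda^2p/n\le\tfrac1{16}.\tag{2.1}$$
Call $\Sigma$ *good* if its spectrum lies in $[a_-,a_+]$. Principal submatrices of a good matrix are good. For every $D$, the probability that $\Sigma$ is not good is $O(n^{-D})$, and the same holds after deleting a row of $X$. This follows from Vershynin (2018, Theorem 4.6.1) for $\kappa=0$, and from the rigidity of the extreme eigenvalues (Bloemendal et al., 2014, Theorem 2.10) for $\kappa>0$.

### 2.2. The TAP approximation

Define the probability measures
$$\mu_{\theta,\gamma}(dx)=e^{\theta x-\gamma x^2/2-\psi(\theta,\gamma)}\mu(dx).$$
Primes on $\psi$ denote derivatives in $\theta$, so $\psi'$ and $\psi''$ are the mean and variance of $\mu_{\theta,\gamma}$. Every partial derivative of $\psi$ is bounded.

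The TAP equations (see Krzakala et al., 2014; Celentano et al., 2023) are
$$\hat\theta=c-(\Sigma-\hat\gamma I)\hat m,\qquad \frac1{\hat\gamma}=\sigma^2+\frac1n\sum_i\hat v_i,\tag{2.2}$$
where $\hat m_i=\psi'(\hat\theta_i,\hat\gamma)$ and $\hat v_i=\psi''(\hat\theta_i,\hat\gamma)$. Equivalently, $\mathcal T(\hat\theta,\hat\gamma)=(c,\lambda)$, where
$$\mathcal T(\theta,\gamma)=\Big(\theta+(\Sigma-\gamma I)\psi'(\theta,\gamma),\ \ \gamma+\frac{\lambda\gamma}n\sum_i\psi''(\theta_i,\gamma)\Big)$$
and $\psi'$ acts coordinatewise. Give $\mathbb R^p\times\mathbb R$ the norm $(\|\theta\|^2+p\gamma^2)^{1/2}$.

**Lemma 2.1.** If $\Sigma$ is good, then (2.2) has a unique solution for every $c$. Moreover, $\mathcal T$ is bi-Lipschitz on $\mathbb R^p\times[0,\lambda]$, with constants free of $p$.

For fixed $\hat\gamma$, the first equation in (2.2) is the stationarity condition of a strictly convex function of $\hat m$. The proof shows that $\hat\gamma$ can then be found by bisection.

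As in linear response variational methods (Giordano, Broderick and Jordan, 2018), we estimate the variance by $\hat V=\frac d{dt}q^\top\hat m(c+tq)|_{t=0}$. Explicitly,
$$\hat V=q^\top H^{-1}q+\frac{(\hat s^\top H^{-1}q)^2}{2n/\hat\gamma^2-\sum_i\hat\varrho_i-\hat s^\top H^{-1}\hat s},\qquad H=\Sigma-\hat\gamma I+\mathrm{Diag}(\hat v)^{-1}.\tag{2.3}$$
Here $\hat s_i=\psi'''(\hat\theta_i,\hat\gamma)/\hat v_i$ and $\hat\varrho_i=\psi''''(\hat\theta_i,\hat\gamma)+2\hat v_i^2-\hat v_i\hat s_i^2$. The matrix $H$ is positive definite and the denominator is positive. If $\Sigma$ is not good, we set $\hat m=0$ and $\hat V=0$.

### 2.3. Deterministic equivalents

For a random variable $B$ independent of $Z$, consider the replica symmetric equations
$$\frac1\gamma=\sigma^2+\kappa'\,\mathbb E\psi''(\gamma B+\tau Z,\gamma),\qquad \frac{\tau^2}{\gamma^2}=\sigma^2+\kappa'\,\mathbb E\big(\psi'(\gamma B+\tau Z,\gamma)-B\big)^2.\tag{2.4}$$

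**Lemma 2.2.** Let $\mathbb EB^2<\infty$ and $\kappa'\ge0$. If (LC) holds or $\lambda^2\kappa'\le1/16$, then (2.4) has a unique solution with $\gamma,\tau>0$, and its Jacobian there is invertible.

For $t\in\mathbb R$, let $\mathsf m_i$ and $\mathsf v_i$ be $\psi'$ and $\psi''$ evaluated at $(tq_i+\gamma\beta_i^\star+\tau Z,\gamma)$, and put $\mathsf w_i=\mathsf m_i-\beta^\star_i$. Define
$$S_1=\sigma^2+\frac1n\sum_i\mathbb E\mathsf v_i-\frac1\gamma,\qquad S_2=\sigma^2+\frac1n\sum_i\mathbb E\mathsf w_i^2-\frac{\tau^2}{\gamma^2}.$$
By Lemma 2.2, the system $S_1=S_2=0$ has a unique solution $(\gamma_p,\tau_p)$ at $t=0$, which extends smoothly to small $t$. A dot denotes $d/dt$ at $t=0$ along this curve.

**Definition 2.1.** With everything evaluated at $(\gamma_p,\tau_p)$ and $t=0$, set
$$M_p=\sum_iq_i\mathbb E\mathsf m_i,\qquad V_p=\sum_iq_i\mathbb E\dot{\mathsf m}_i,\qquad \upsilon_p=\sum_iq_i^2\mathbb E\mathsf v_i,$$
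$$\varsigma_p^2=\sum_i\mathrm{Var}(\ell_i)+n\sigma^2\dot\tau^2-\frac n2\Big(\frac d{dt}\frac{\tau^2}\gamma\Big)^2,\qquad \ell_i=q_i\mathsf m_i+\dot\tau Z\mathsf w_i-\frac{\dot\gamma}2(\mathsf v_i+\mathsf w_i^2).$$

## 3. Main results: limiting distributions for the projection and the posterior mean

Assumptions 2.1 and 2.2 are in force from now on. Let $m$ be the posterior mean vector, so that $\delta=q^\top m$.

**Theorem 3.1.**

(a) For $\beta\sim\nu$,
$$d_{BL}\Big(\mathcal L(q^\top\beta-q^\top\hat m\mid y,X),\,N(0,V_p)\Big)\xrightarrow{P}0,\qquad \hat V-V_p\xrightarrow{P}0.$$
Moreover, $V_p=\upsilon_p+O(p/n)$ and $V_p\ge\upsilon_p/(1+a_+)-o(1)$.

(b) We have $\delta-q^\top\hat m\xrightarrow{P}0$ and $\mathbb E\delta=M_p+o(1)$. The distance $\|m-\hat m\|$ is $O_P(1)$, and it is $o_P(1)$ when $\kappa=0$.

If $\liminf\upsilon_p>0$, as happens for bounded $\beta^\star$, then (a) also holds in Kolmogorov distance. The difference $V_p-\upsilon_p$ records how $(\gamma,\tau)$ respond to a tilt in the direction $q$.

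For the next two results, let $W_i\sim N(\lambda\beta_i^\star,\lambda)$.

**Theorem 3.2.**

(a) If $\kappa=0$, then
$$d_{BL}\Big(\mathcal L(\delta-M_p\mid X),\,N\big(0,\textstyle\sum_iq_i^2\,\mathrm{Var}\,\psi'(W_i,\lambda)\big)\Big)\xrightarrow{P}0.$$
Also, $V_p=\sum_iq_i^2\mathbb E\psi''(W_i,\lambda)+o(1)$ and $M_p=\sum_iq_i\mathbb E\psi'(W_i,\lambda)+O(p^{3/2}/n)$.

(b) If $\kappa>0$ and $\|\beta^\star\|_\infty=O(1)$, then $d_{BL}\big(\mathcal L(\delta-M_p),N(0,\varsigma_p^2)\big)\to0$. Here the law is over both $X$ and $\varepsilon$.

The Mean-Field optimizer $u$ of Lee, Deb and Mukherjee solves
$$u_i=\psi'\big(c_i-(\Sigma u)_i+\Sigma_{ii}u_i,\ \Sigma_{ii}\big),\qquad i=1,\dots,p.$$

**Theorem 3.3.** If $\kappa=0$, then
$$\delta-q^\top u=\frac{p^{3/2}}n\big(B_p+o_P(1)\big)+o_P(1),$$
where
$$B_p=\frac{\lambda^2}2\Big(\frac1p\sum_i\mathbb E\psi''(W_i,\lambda)\Big)\Big(\frac1{\sqrt p}\sum_iq_i\mathbb E\psi'''(W_i,\lambda)\Big).$$

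**Remark 3.1 (the threshold $n^{2/3}$).** For $p\ll n^{2/3}$, the three theorems recover the limits of Lee, Deb and Mukherjee with their centerings $q^\top u$ and $\sum_iq_i\mathbb E\psi'(W_i,\lambda)$.

Now take $\beta^\star=\beta_0\mathbf 1$ and $q=p^{-1/2}\mathbf 1$. Then $B_p=\frac\lambda2g(\beta_0)g'(\beta_0)$, where $g(b)=\mathbb E\psi''(\lambda b+\sqrt\lambda Z,\lambda)$. The function $g$ is positive, real analytic and vanishes at infinity. Hence, for every prior, $B_p\ne0$ for all $\beta_0$ outside a discrete set. For such $\beta_0$, the variable $q^\top(\beta-u)$ has a noncentered normal limit when $p^{3/2}/n$ has a positive finite limit, and it diverges when $n^{2/3}\ll p\ll n$.

## 4. Application: credible intervals

Let $\mathbb P(|Z|\ge c_{\alpha/2})=\alpha$ and $\mathcal I=[q^\top\hat m\pm c_{\alpha/2}\hat V^{1/2}]$. By Theorem 3.1, $\nu(q^\top\beta\in\mathcal I)\to1-\alpha$ in probability whenever $\liminf\upsilon_p>0$. The next result gives the average coverage.

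**Corollary 4.1.** Let the $\beta_i^\star$ be i.i.d. from a compactly supported law $\mu^\star$, independently of $(X,\varepsilon)$.

(a) If $\mu^\star=\mu$, then $\mathbb P(q^\top\beta^\star\in\mathcal I)\to1-\alpha$.

(b) Suppose $\mu$ and $\mu^\star$ are symmetric. Let $(\gamma,\tau)$ solve (2.4) with $\kappa'=\kappa$ and $B\sim\mu^\star$. Then
$$\mathbb P(q^\top\beta^\star\in\mathcal I)\to\mathbb P\left(Z^2\le c_{\alpha/2}^2\,\frac{\mathbb E\psi''(\gamma B+\tau Z,\gamma)}{\mathbb E(\psi'(\gamma B+\tau Z,\gamma)-B)^2}\right).$$

## 5. Proof overview and technical challenges

We use the cavity method (Talagrand, 2011). The main difficulty is precision. The posterior mean satisfies the TAP equations with errors of order $n^{-1/2}$ per coordinate, and for $p\asymp n$ these could add up to a bias of order one in the direction $q$.

The first step isolates this error. Coordinate $i$ satisfies the TAP equations to higher order if its quadratic tilt is shifted by a centered quadratic form $\eta_i$ in the $i$th column of $X$. This gain is in the spirit of the second order bounds for random projections of Bobkov, Chistyakov and Götze (2020). We prove it with the cumulant expansion of Khorunzhy, Khoruzhenko and Pastur (1996).

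The expansion needs dimension-free cumulant bounds. We derive them from the measure decomposition of Bauerschmidt and Bodineau (2019); compare Eldan, Koehler and Zeitouni (2022) and Montanari and Wu (2024). The passage from a Poincaré inequality to cumulants uses Appell polynomials, which also appear in Balasubramanian and Kasiviswanathan (2026) and Li and Zadik (2026).

The second step tilts the posterior by $tq^\top\beta$. The $\eta_i$ barely move, so they cancel from $m(t)-m(0)$. This gives the CLT around the exact mean.

The remaining bias is $-\frac12\frac d{dt}\sum_i\eta_iv_i(t)$, where the $v_i$ are the posterior variances. Fluctuation averaging, an idea from random matrix theory (Erdős, Knowles and Yau, 2013), bounds this sum *uniformly in $t\in\mathbb R$*. The sum is also asymptotically linear in $t$, so its slope must vanish. The same argument shows that $\hat V$ concentrates.

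## 6. Discussion

For $p=o(n)$ the results cover the full white noise model of Lee, Deb and Mukherjee. For $p\asymp n$ three restrictions remain: the third moment of the design vanishes, priors that are not log-concave need (HT), and Theorem 3.2(b) needs bounded coefficients. We have not treated unbounded priors, deterministic designs or Berry–Esseen rates.

## References

Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

Barbier, J., Chen, W.-K., Panchenko, D. and Sáenz, M. (2021). Performance of Bayesian linear regression in a model with mismatch. arXiv:2107.06936.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19.

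Bobkov, S., Chistyakov, G. and Götze, F. (2020). Poincaré inequalities and normal approximation for weighted sums. *Electron. J. Probab.* 25.

Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

Celentano, M., Fan, Z., Lin, L. and Mei, S. (2023). Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. Preprint.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.

Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap. *Probab. Theory Related Fields* 182.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14.

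Fang, X., Xie, Y. and Zhao, Y.-K. (2025). Central limit theorem for high temperature spin models via martingale embedding. arXiv:2511.06196.

Giordano, R., Broderick, T. and Jordan, M. (2018). Covariances, robustness, and variational Bayes. *J. Mach. Learn. Res.* 19.

Khorunzhy, A., Khoruzhenko, B. and Pastur, L. (1996). Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* 37.

Krzakala, F., Manoel, A., Tramel, E. and Zdeborová, L. (2014). Variational free energies for compressed sensing. *Proc. IEEE ISIT*.

Lee, S. and Deb, N. (2026). Parametric Mean-Field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

Lee, S., Deb, N. and Mukherjee, S. (2025a). CLT in high-dimensional Bayesian linear regression with low SNR. arXiv:2507.23285.

Lee, S., Deb, N. and Mukherjee, S. (2025b). Fluctuations in random field Ising models. arXiv:2503.21152.

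Li, S. and Zadik, I. (2026). Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831.

Li, Y., Fan, Z., Sen, S. and Wu, Y. (2022). Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. arXiv:2212.10624.

Liu, J. and Yu, Z. (2026). TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models. arXiv:2609.20577.

Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. Preprint.

Sáenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Vol. I. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A. Proofs of the results in Sections 3 and 4

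### A.1. Notation and common lemmas

Put $G=X/\sigma$, with columns $G_i$, and let $z=\varepsilon/\sigma$, $w=\beta-\beta^\star$ and $r=z-Gw$. For $t\in\mathbb R$, let $\langle\cdot\rangle$ be expectation under the law proportional to $e^{tq^\top\beta-\|r\|^2/2}\mu^{\otimes p}$. This is (1.1) with $c$ replaced by $c+tq$.

Let $m$ and $\Omega$ be the mean and covariance of $\beta$ under this law. Put $v_i=\Omega_{ii}$, $\delta=q^\top m$, $\bar w=\langle w\rangle$, $\bar r=\langle r\rangle$ and $\Gamma=G\Omega G^\top$. Define
$$\bar\gamma=\frac\lambda n\mathrm{tr}(I-\Gamma),\qquad\bar\tau^2=\frac\lambda n\|\bar r\|^2,\qquad\bar\vartheta=(\bar\gamma,\bar\tau^2),\qquad\vartheta^\circ=\mathbb E\bar\vartheta.$$
We display the argument $t$ when needed.

A superscript $(i)$ refers to the model in which $G_i$ and $\beta_i^\star$ are deleted and $z$ is unchanged. Such quantities are independent of $G_i$. Let $\mathbb E_i$ integrate over $G_i$ only, and set
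$$\xi_i=G_i^\top\bar r^{(i)},\quad\gamma_i=G_i^\top(I-\Gamma^{(i)})G_i,\quad\eta_i=\gamma_i-\bar\gamma^{(i)},\quad\theta_i=tq_i+\xi_i+\gamma_i\beta_i^\star.$$
Finally, let $b_i=1+|\beta_i^\star|$ and $\epsilon_n=|\mathfrak c_3|n^{-1/2}+n^{-3/4}$. Assumption 2.1 gives
$$\sum_ib_i^4\lesssim p,\qquad b_i\lesssim n^{1/4},\qquad \sqrt p\,\epsilon_n\to0.$$

All posterior quantities whose moments we take are polynomially bounded in $n,\|G\|,\|z\|$, uniformly in $t$. The events that $\Sigma$ or a row-deleted version is not good, or that $\|z\|^2>2n$, therefore contribute $O(n^{-D})$ to each moment, and we omit them. When conditioning on all variables except $G_i$, we use the event that $\Sigma^{(i)}$ is good.

For a vector $a$ and a matrix $A$ independent of $G_i$, sub-Gaussianity and the Hanson–Wright inequality give, conditionally and for every $k$,
$$G_i^\top a=O_{L^k}(\|a\|/\sqrt n),\qquad G_i^\top AG_i-\tfrac\lambda n\mathrm{tr}A=O_{L^k}(\|A\|/n).\tag{A.1}$$

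**Lemma A.1.** Let $\Sigma$ be good, and let $\mathcal K(c)$ be the logarithm of the normalizing constant in (1.1). For all fixed $k,l\ge1$ and all tensors $M$ of order $k$,
$$\sup_c\|\nabla^{k+l}\mathcal K(c)[M]\|\lesssim\|M\|.\tag{A.2}$$

In particular, $\|\Omega\|_{\rm op}+\|\bar\vartheta\|\lesssim1$ and $\eta_i=O_{L^k}(n^{-1/2})$. All $t$-derivatives of $m,\bar r,\Omega,\Gamma$ have norm $O(1)$.

Call a tensor-valued function $\Phi$ on $\mathbb R^n$ *regular* if $\sup_u\|\nabla^j\Phi(u)\|\lesssim1$ for each $j\ge1$.

**Lemma A.2.** Let $g$ be distributed as $G_1$, and let $|x|\le b$, where $1\le b\lesssim n^{1/4}$. Write $\Phi_k=\frac{d^k}{dx^k}\Phi(xg)$.

(a) If $\Phi$ is regular, then $\Phi_1=O_{L^2}(b/\sqrt n)$.

(b) If a scalar function $K$ satisfies the bounds (A.2), for instance if it is regular, then $K_3=O_{L^2}(\epsilon_n)$.

The constants in the next three lemmas are **uniform in $t\in\mathbb R$**.

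**Lemma A.3.** The following hold, also after deleting a column.

(a) Each of the following is $O_{L^2}(b_i^2\epsilon_n)$:
$$m_i-\psi'(\theta_i,\gamma_i),\quad v_i-\psi''(\theta_i,\gamma_i),\quad G_i^\top\bar r-\xi_i+\gamma_i\bar w_i,\quad(\Sigma\Omega)_{ii}-\gamma_iv_i.$$

(b) We have $\|\bar r-\bar r^{(i)}\|+\|\Gamma-\Gamma^{(i)}\|\lesssim b_i$, and
$$\bar\vartheta-\bar\vartheta^{(i)}=O_{L^2}(b_i^2/n),\qquad\delta-\delta^{(i)}-q_im_i=O_{L^2}(b_i^2/\sqrt n).$$

(c) We have $\bar\vartheta-\vartheta^\circ=O_{L^2}(n^{-1/2})$, $\mathrm{Var}\,\delta\lesssim1$ and $\mathbb E\bar r_a^4\lesssim1$.

**Lemma A.4.** Let $f$ be deterministic, with $|\partial_\xi^k\partial_\gamma^lf(\xi,\gamma)|\lesssim b_i^l(1+|\xi|+|\gamma|)$ for $0\le k,l\le4$. Put $\mathcal Ef(\gamma,\tau^2)=\mathbb Ef(\tau Z,\gamma)$. Then
$$\mathbb E_if(\xi_i,\gamma_i)=\mathcal Ef(\vartheta^\circ)+\nabla\mathcal Ef(\vartheta^\circ)^\top(\bar\vartheta-\vartheta^\circ)+O_{L^1}(b_i^2\epsilon_n).$$

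**Lemma A.5.** If $\mathfrak c_3=0$, then $\mathbb E\big|\sum_i\eta_i(0)v_i(t)\big|\lesssim1$.

We also use two elementary facts. The first follows from Markov's inequality on letting $t\to\infty$ after $p\to\infty$.

**Slope principle.** Suppose $A_p(t)-A_p(0)=t\,\Xi_p+o_P(1)$ for each fixed $t$, and $\sup_{p,t}\mathbb E\|A_p(t)\|<\infty$. Then $\Xi_p=o_P(1)$.

The second describes a first order variation $(d\theta,d\gamma)$ of $\mu_{\theta,\gamma}$. Let $h=d\theta-\psi'd\gamma$, and let $\mathsf C$ be the covariance matrix of $(x,(x-\psi')^2)$ under $\mu_{\theta,\gamma}$. The variations of the mean and variance satisfy
$$\binom{dm}{dv}=\mathsf C\binom h{-d\gamma/2}.\tag{A.3}$$

### A.2. Proof of Theorem 3.1

In Steps 1–4, $t$ is fixed. Write $\eta=\eta(0)$, so that $\|\eta\|=O_P(\sqrt{p/n})$. Put
$$P_i(t)=(\theta_i(t),\bar\gamma(t)+\eta_i),\qquad \hat P_i=(\hat\theta_i,\hat\gamma).$$

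**Step 1: perturbed TAP equations.** Since $\|\Gamma^{(i)}(t)-\Gamma^{(i)}(0)\|\lesssim|t|$, (A.1) and Lemma A.3(b) give
$$\gamma_i(t)=\bar\gamma(t)+\eta_i+O_{L^2}\big((b_i^2+|t|)/n\big).$$
Recall that $G^\top\bar r=c-\Sigma m$ and $\bar\gamma=\lambda-\frac\lambda n\mathrm{tr}(\Sigma\Omega)$. As $\sum_ib_i^4\epsilon_n^2\to0$, Lemma A.3(a) yields
$$m(t)=\psi'(P(t))+o_P(1),\qquad v(t)=\psi''(P(t))+o_P(1),$$
and
$$\begin{aligned}\theta(t)+\big(\Sigma-\bar\gamma(t)I-\mathrm{Diag}\,\eta\big)m(t)&=c+tq+o_P(1),\\ \bar\gamma(t)+\frac\lambda n\sum_i(\bar\gamma(t)+\eta_i)v_i(t)&=\lambda+o_P(\sqrt p/n).\end{aligned}\tag{A.4}$$
We always have $\bar\gamma\le\lambda$, and the second equation keeps $\bar\gamma$ above a positive constant with probability tending to one. By (A.4),
$$\mathcal T(\theta(0),\bar\gamma(0))=(c,\lambda)+O(\|\eta\|)+o_P(1).$$
Lemma 2.1 now gives
$$\|P(0)-\hat P\|=O_P(\sqrt{p/n})+o_P(1).\tag{A.5}$$
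This proves the claims about $\|m-\hat m\|$.

**Step 2: linear response.** Let $(\theta^q,\gamma^q)=\nabla\mathcal T(\hat\theta,\hat\gamma)^{-1}(q,0)$, which has bounded norm by Lemma 2.1. Let $h,m^q,v^q$ be the corresponding vectors in (A.3). Then $\hat V=q^\top m^q$, and
$$h+(\Sigma-\hat\gamma I)m^q=q,\qquad\sum_iv_i^q=-n\gamma^q/\hat\gamma^2.\tag{A.6}$$

By (A.1) and Lemma A.1,
$$\theta_i(t)-\theta_i(0)=O_{L^4}\big(|t|(|q_i|+b_i/\sqrt n)\big),\qquad|\bar\gamma(t)-\bar\gamma(0)|\lesssim|t|\sqrt p/n.$$
Summing second and fourth moments shows that $\|P(t)-P(0)\|=O_P(1)$ and $\|P(t)-P(0)\|_\infty=o_P(1)$.

For a function $f$ with bounded second derivatives on the relevant range, the vector with entries
$$f(P_i(t))-f(P_i(0))-\nabla f(\hat P_i)^\top(P_i(t)-P_i(0))$$
has norm at most a constant times
$$\|P(t)-P(0)\|_\infty\big(\|P(t)-\hat P\|+\|P(0)-\hat P\|\big)=o_P(1).$$
Apply this to $\psi',\psi'',\gamma\psi',\gamma\psi''$, and subtract (A.4) at $0$ from (A.4) at $t$. We obtain
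$$\nabla\mathcal T(\hat\theta,\hat\gamma)\big(\theta(t)-\theta(0),\bar\gamma(t)-\bar\gamma(0)\big)=(tq,0)+o_P(1).$$
Consequently $\|\theta^q\|_\infty=o_P(1)$, hence $\|h\|_\infty=o_P(1)$, and
$$\begin{gathered}m(t)-m(0)=tm^q+o_P(1),\qquad v(t)-v(0)=tv^q+o_P(1),\\ \bar\gamma(t)-\bar\gamma(0)=t\gamma^q+o_P(p^{-1/2}).\end{gathered}\tag{A.7}$$

Since $t\mapsto\delta(t)$ is Lipschitz, we may integrate (A.7):
$$\log\mathbb E_\nu e^{t(q^\top\beta-\delta(0))}=\int_0^t(\delta(s)-\delta(0))\,ds=\tfrac12t^2\hat V+o_P(1).$$
The sequence $\hat V$ is bounded. The continuity theorem for moment generating functions, applied along almost surely convergent subsequences, gives
$$d_{BL}\big(\mathcal L(q^\top\beta-\delta\mid y,X),N(0,\hat V)\big)\xrightarrow{P}0.\tag{A.8}$$

**Step 3: the centering.** If $\kappa=0$, Step 1 already gives $\delta-q^\top\hat m=o_P(1)$. Suppose $\kappa>0$, and put
$$\Delta m=\psi'(P(0))-\hat m,\qquad\Delta v=\psi''(P(0))-\hat v,\qquad\Delta\gamma=\bar\gamma(0)-\hat\gamma,$$
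$$\tilde h_i=\theta_i(0)-\hat\theta_i-(\Delta\gamma+\eta_i)\hat m_i.$$
We have $\Delta\gamma=O_P(p^{-1/2})$ and $\|\eta\|_\infty=o_P(1)$. Subtracting (2.2) from (A.4) therefore gives
$$\tilde h+(\Sigma-\hat\gamma I)\Delta m=o_P(1).$$
Taylor's theorem and the symmetry of $\mathsf C$ in (A.3) give
$$h_i\Delta m_i-\tfrac12\gamma^q\Delta v_i=\tilde h_im_i^q-\tfrac12(\Delta\gamma+\eta_i)v_i^q+O\big((|h_i|+|\gamma^q|)\|P_i(0)-\hat P_i\|^2\big).$$
The remainders sum to $o_P(1)$ by (A.5). Combining these identities with (A.6),
$$q^\top\Delta m=h^\top\Delta m-\tilde h^\top m^q+o_P(1)=\frac{\gamma^q}2\sum_i\Delta v_i-\frac{\Delta\gamma}2\sum_iv_i^q-\frac12\eta^\top v^q+o_P(1).\tag{A.9}$$

By Lemma A.5 and (A.4), $\sum_iv_i=n/\bar\gamma-n\sigma^2+o_P(\sqrt p)$. Hence $\sum_i\Delta v_i=-n\Delta\gamma/\hat\gamma^2+o_P(\sqrt p)$. By (A.6) and $|\gamma^q|\lesssim p^{-1/2}$, the first two terms on the right of (A.9) cancel up to $o_P(1)$.

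For the last term, (A.7) gives $\eta^\top v(t)-\eta^\top v(0)=t\,\eta^\top v^q+o_P(1)$. Lemma A.5 and the slope principle imply $\eta^\top v^q=o_P(1)$. Thus $\delta-q^\top\hat m=o_P(1)$.

**Step 4: expectations.** Define
$$f_i^0(\xi,\gamma)=\psi'(tq_i+\xi+\gamma\beta_i^\star,\gamma),\qquad f_i^1(\xi,\gamma)=\gamma\psi''(tq_i+\xi+\gamma\beta_i^\star,\gamma),$$
$$f_i^2(\xi,\gamma)=\xi(f_i^0-\beta_i^\star)-\gamma(f_i^0-\beta_i^\star)^2.$$
Lemma A.4 applies to $f_i^0$, $f_i^1$ and $f_i^2/b_i^2$. Using $\|\bar r\|^2=z^\top\bar r-\sum_i\bar w_iG_i^\top\bar r$ and Lemma A.3(a), we get
$$\begin{aligned}\bar\gamma-\lambda+\frac\lambda n\sum_if_i^1(\xi_i,\gamma_i)&=O_{L^1}(p\epsilon_n/n),\\ \bar\tau^2-\frac\lambda nz^\top\bar r+\frac\lambda n\sum_if_i^2(\xi_i,\gamma_i)&=O_{L^1}(p\epsilon_n/n).\end{aligned}\tag{A.10}$$

For $\vartheta=(\gamma,\tau^2)$, set $M(\vartheta,t)=\sum_iq_i\mathcal Ef_i^0(\vartheta)$ and
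$$\mathcal G(\vartheta,t)=(\gamma-\lambda,\ \tau^2-\gamma)+\frac\lambda n\sum_i(\mathcal Ef_i^1,\mathcal Ef_i^2)=\lambda\,(\gamma S_1,\ \tau^2S_1-\gamma S_2).\tag{A.11}$$
Since $\nabla_z\bar r=I-\Gamma$, Gaussian integration by parts gives $\frac\lambda n\mathbb E[z^\top\bar r]=\mathbb E\bar\gamma$. Taking expectations and using Lemma A.4,
$$\mathcal G(\vartheta^\circ(t),t)=o(\sqrt p/n),\qquad\mathbb E\delta(t)=M(\vartheta^\circ(t),t)+o(1).$$

Let $\vartheta_p=(\gamma_p,\tau_p^2)$ and $J=\nabla_\vartheta\mathcal G(\vartheta_p,0)$. We claim that $\|J^{-1}\|\lesssim1$, and that for bounded $\vartheta_p'\in\mathbb R\times[0,\infty)$,
$$\mathcal G(\vartheta_p',0)\to0\quad\Longrightarrow\quad\|\vartheta_p'-\vartheta_p\|\lesssim\|\mathcal G(\vartheta_p',0)\|.\tag{A.12}$$
Indeed, the fourth moment bound lets us pass to a subsequence along which the empirical law of $\beta^\star$ converges together with its second moment. Then $\mathcal G(\cdot,0)$ converges locally in $C^1$. By Lemma 2.2 the limit has a single zero, and its Jacobian there is invertible. Both $\vartheta_p$ and $\vartheta_p'$ converge to that zero, and the claim follows.

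For bounded $\vartheta$, direct differentiation gives the following bounds.

| | $\nabla_\vartheta,\ \nabla_\vartheta^2$ | $\partial_t$ | $\partial_t\nabla_\vartheta$ | $\partial_t^2$ |
|---|---|---|---|---|
| $\mathcal G$ | $O(1)$ | $O(\sqrt p/n)$ | $O(\sqrt p/n)$ | $o(\sqrt p/n)$ |
| $M$ | $O(\sqrt p)$ | $O(1)$ | $o(\sqrt p)$ | $o(1)$ |

Thus $\dot\vartheta=-J^{-1}\partial_t\mathcal G=O(\sqrt p/n)$ and $V_p=\upsilon_p+\nabla_\vartheta M^\top\dot\vartheta=\upsilon_p+O(p/n)$. By (A.12) and Taylor's theorem,
$$\vartheta^\circ(t)=\vartheta_p+t\dot\vartheta+o(\sqrt p/n),\qquad\mathbb E\delta(t)=M_p+tV_p+o(1).\tag{A.13}$$
This completes part (b).

**Step 5: the variance.** Apply the slope principle to $\delta(t)-\mathbb E\delta(t)$, using (A.7), (A.13) and Lemma A.3(c). It gives $\hat V-V_p=o_P(1)$. Together with (A.8) and Step 3, this proves the CLT.

Finally, (2.3) and $H\preceq(1+a_+)\mathrm{Diag}(\hat v)^{-1}$ give
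$$(1+a_+)\hat V\ge\sum_iq_i^2\hat v_i=\sum_iq_i^2\psi''(\theta_i,\gamma_i)+o_P(1).$$
The last sum is bounded and has mean $\upsilon_p+o(1)$, by Lemma A.4 and (A.13). This proves the lower bound on $V_p$. $\square$

### A.3. Proof of Theorem 3.2

**Part (a).** Write $G^\top z=\Sigma^{1/2}\zeta$, with $\zeta\sim N(0,I_p)$ independent of $X$, and realize $W_i=\lambda\beta_i^\star+\sqrt\lambda\zeta_i$. We have $\|\Sigma-\lambda I\|_{\rm op}=o_P(1)$. By (A.1),
$$\xi_i-G_i^\top z=O_{L^2}(\sqrt{p/n}),\qquad\gamma_i-\lambda=O_{L^2}(p/n+n^{-1/2}).$$
Given $X$, the variable $G_i^\top z-\sqrt\lambda\zeta_i$ is centered with variance at most $\|\Sigma^{1/2}-\sqrt\lambda I\|_{\rm op}^2$. So $\xi_i-\sqrt\lambda\zeta_i\to0$ in probability, uniformly in $i$.

As $\theta\to\pm\infty$, $\mu_{\theta,\gamma}$ concentrates at an endpoint of the support, locally uniformly in $\gamma$. Hence, for $k=1,2$, the maps $(\xi,\gamma)\mapsto\psi^{(k)}(\xi+\gamma b,\gamma)$ are equicontinuous over $b\in\mathbb R$ on compact subsets of $\mathbb R\times(0,\infty)$. With Lemma A.3(a), this gives
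$$\max_i\mathbb E\big[(m_i-\psi'(W_i,\lambda))^2+(v_i-\psi''(W_i,\lambda))^2\big]\to0.\tag{A.14}$$
Since $\vartheta_p=(\lambda,\lambda)+O(p/n)$, equicontinuity and the table above also give the stated formulas for $V_p$ and $M_p$.

We have $\|m(t)-m(0)-t\Omega q\|\lesssim t^2$. Letting $t\downarrow0$ after $p\to\infty$ in (A.7) gives $\Omega q=m^q+o_P(1)$. By (A.6), $h=q+o_P(1)$ and $\sqrt p|\gamma^q|\lesssim p/n$. Then (A.3) and (A.5) give $\Omega q=\mathrm{Diag}(v)q+o_P(1)$.

Let $R=\sum_iq_i\psi'(W_i,\lambda)$. The gradient
$$\nabla_\zeta(\delta-R)=\Sigma^{1/2}\Omega q-\sqrt\lambda\,\big(q_i\psi''(W_i,\lambda)\big)_i$$
is bounded, and it is $o_P(1)$ by (A.14). The Gaussian Poincaré inequality gives
$$\delta-\mathbb E[\delta\mid X]=R-\mathbb ER+o_P(1).$$
The sum $R$ is independent of $X$ and obeys the Lindeberg CLT.

It remains to replace $\mathbb E[\delta\mid X]$ by $M_p$. The Efron–Stein inequality over columns, Lemma A.3(b) and (A.14) give
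$$\mathrm{Var}\,\mathbb E[\delta\mid X]\lesssim\sum_i\Big(\frac{b_i^4}n+q_i^2\,\mathbb E\big(\mathbb E[m_i\mid X]-\mathbb E\psi'(W_i,\lambda)\big)^2\Big)\to0.$$
Since $\mathbb E\delta=M_p+o(1)$, part (a) follows.

**Part (b).** Now $p\asymp n$, $b_i\lesssim1$ and $\epsilon_n=n^{-3/4}$. Write $\gamma,\tau$ for $\gamma_p,\tau_p$, and put $\bar q_i=|q_i|+n^{-1/2}$. All errors below are uniform in $i$.

*Step 1: derivatives of $\bar\vartheta$.* By (A.7), $\bar r(t)-\bar r(0)=-tGm^q+o_P(1)$. Hence $\sqrt n(\bar\vartheta(t)-\bar\vartheta(0))=t\,\Xi+o_P(1)$ for some $\Xi$ free of $t$. The slope principle, (A.13) and Lemma A.3(c) give $\Xi=\sqrt n\dot\vartheta+o_P(1)$.

By Lemma A.3(b), the same expansion holds for $\bar\vartheta^{(i)}$. The first two $t$-derivatives of $\sqrt n\bar\vartheta$ and $\sqrt n\bar\vartheta^{(i)}$ are bounded. Letting $t\downarrow0$, we get
$$\partial_t\bar\vartheta(0)=\dot\vartheta+o_{L^2}(n^{-1/2}),\qquad\partial_t\bar\vartheta^{(i)}(0)=\dot\vartheta+o_{L^2}(n^{-1/2}).\tag{A.15}$$

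*Step 2: the effect of one column.* From now on $t=0$. Let $\Phi(u)$ be the mean of $\sum_{j\ne i}q_j\beta_j$ in model $(i)$ tilted by $e^{u^\top r^{(i)}}$. It is regular by Lemma A.1, and
$$A_i:=\delta-\delta^{(i)}=q_im_i+\langle\Phi(w_iG_i)-\Phi(0)\rangle.$$
We have $\nabla\Phi(0)=\partial_t\bar r^{(i)}$ and $\nabla^2\Phi(0)=\partial_t\Gamma^{(i)}$. Expand to second order, bounding the remainder by Lemma A.2(b). By (A.1) and (A.15), $G_i^\top\partial_t\Gamma^{(i)}G_i=-\dot\gamma+o_{L^2}(n^{-1/2})$. Thus
$$A_i=q_i\mathsf m_i+\mathsf w_i\,G_i^\top\partial_t\bar r^{(i)}-\tfrac12\dot\gamma(\mathsf v_i+\mathsf w_i^2)+o_{L^2}(\bar q_i),$$
where $\tau Z$ is replaced by $\xi_i$ in $\mathsf m_i,\mathsf v_i,\mathsf w_i$.

Let $k$ be smooth, with derivatives of at most linear growth. Lindeberg replacement of the entries of $G_i$ by Gaussians changes $\mathbb E_i[k(\xi_i)G_i^\top\partial_t\bar r^{(i)}]$ by at most a constant times
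$$n^{-3/2}\sum_a\big(n^{-1/2}|\bar r_a^{(i)}|^3+|\bar r_a^{(i)}|^2|\partial_t\bar r_a^{(i)}|\big)=O_{L^1}(1/n).$$
The conditional covariance of $\xi_i$ and $G_i^\top\partial_t\bar r^{(i)}$ is $\frac12\partial_t(\bar\tau^{(i)})^2$. By (A.15), the expectation therefore equals $\mathbb E[k(\tau Z)\dot\tau Z]+o_{L^1}(n^{-1/2})$. The other terms of $A_i$ are handled by Lemma A.4. For $f\in\{f_i^0,f_i^1,f_i^2\}$ we obtain
$$\mathrm{Cov}_i\big(f(\xi_i,\gamma_i),A_i\big)=\mathrm{Cov}\big(f(\tau Z,\gamma),\ell_i\big)+o_{L^1}(\bar q_i).$$

*Step 3: the characteristic function.* Fix $s\in\mathbb R$. Let $\mathcal W=e^{\mathrm is(\delta-\mathbb E\delta)}$, $\varphi(s)=\mathbb E\mathcal W$ and $U=\mathbb E[(\bar\vartheta-\vartheta^\circ)\mathcal W]$. Covariances with $\mathcal W$ are taken without complex conjugation.

Write $\mathcal W=e^{\mathrm is(\delta^{(i)}-\mathbb E\delta)}e^{\mathrm isA_i}$ and use $|e^{\mathrm ix}-1-\mathrm ix|\lesssim|x|^{3/2}$. Split $f-\mathbb Ef$ into $f-\mathbb E_if$ and $\mathbb E_if-\mathbb Ef$. Step 2 handles the first part and Lemma A.4 the second:
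$$\mathrm{Cov}(f(\xi_i,\gamma_i),\mathcal W)=\nabla\mathcal Ef(\vartheta_p)^\top U+\mathrm is\varphi(s)\,\mathrm{Cov}(f(\tau Z,\gamma),\ell_i)+o(\bar q_i).\tag{A.16}$$
Since $\nabla_z\delta=-\partial_t\bar r$, Gaussian integration by parts and (A.15) give
$$\mathbb E\big[(\tfrac\lambda nz^\top\bar r-\bar\gamma)\mathcal W\big]=-\mathrm is\,\tau\dot\tau\,\varphi(s)+o(n^{-1/2}).$$
Taking the covariance of (A.10) with $\mathcal W$ now yields $JU+\mathrm is\varphi(s)\mathsf k=o(n^{-1/2})$, where
$$\mathsf k_1=\frac\lambda n\sum_i\mathrm{Cov}(\gamma\mathsf v_i,\ell_i),\qquad \mathsf k_2=\tau\dot\tau+\frac\lambda n\sum_i\mathrm{Cov}(\tau Z\mathsf w_i-\gamma\mathsf w_i^2,\ell_i).$$
Apply (A.16) to $f_i^0$ and sum with weights $q_i$. This gives
$$\varphi'(s)=-s\,\tilde\varsigma^2\varphi(s)+o(1),\qquad\tilde\varsigma^2=\sum_iq_i\mathrm{Cov}(\mathsf m_i,\ell_i)-\nabla_\vartheta M^\top J^{-1}\mathsf k=O(1).$$
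The error is bounded locally in $s$. Dominated convergence therefore gives $\varphi(s)-e^{-s^2\tilde\varsigma^2/2}\to0$.

*Step 4: $\tilde\varsigma^2=\varsigma_p^2$.* Define
$$\mathcal P(\vartheta,t)=\sum_i\mathbb E\log\int e^{tq_ix+\tau Z(x-\beta_i^\star)-\gamma(x-\beta_i^\star)^2/2}\mu(dx)+\frac n2\Big(\sigma^2\tau^2-\frac{\tau^2}\gamma-2\sigma^2\gamma+\log\gamma\Big).$$
Then $\partial_t\mathcal P=M$ and $\nabla_\vartheta\mathcal P=\frac n2(-S_1-S_2,\ S_1)$. In particular, $\nabla_\vartheta M=-\nabla_\vartheta^2\mathcal P\,\dot\vartheta$. Put $\omega=\tau/\gamma$. The symmetry of the Hessian and (A.11) give
$$-\nabla_\vartheta M^\top J^{-1}\mathsf k=\frac n{2\lambda\gamma}\big[(2\tau\dot\tau-\dot\gamma-\dot\gamma\tau\omega)\mathsf k_1+\dot\gamma\mathsf k_2\big].$$
Substituting $\mathsf k$,
$$\tilde\varsigma^2=\sum_i\mathrm{Var}\,\ell_i+\Big(\dot\tau-\frac{\omega\dot\gamma}2\Big)\sum_i\mathbb E[(\tau\mathsf v_i-Z\mathsf w_i)\ell_i]+\frac n2\sigma^2\omega\dot\gamma\dot\tau.$$
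We have $\partial_Z\mathsf w_i=\tau\mathsf v_i$ and $\partial_Z\ell_i=\frac d{dt}(\tau\mathsf w_i)$. Along the solution curve, $\sum_i\mathbb E\mathsf w_i^2=n(\omega^2-\sigma^2)$. Integration by parts shows that the second sum equals
$$-\sum_i\mathbb E[\mathsf w_i\partial_Z\ell_i]=-n\big[\dot\tau(\omega^2-\sigma^2)+\tau\omega\dot\omega\big]=-n\big[\omega^2(2\dot\tau-\omega\dot\gamma)-\sigma^2\dot\tau\big].$$
Since $\frac d{dt}(\tau^2/\gamma)=\omega(2\dot\tau-\omega\dot\gamma)$, we conclude that $\tilde\varsigma^2=\varsigma_p^2$. $\square$

### A.4. Proofs of Theorem 3.3 and Corollary 4.1

**Proof of Theorem 3.3.** For $\gamma\in[0,\lambda]$, let $\theta[\gamma]$ solve $\theta+(\Sigma-\gamma I)\psi'(\theta,\gamma)=c$, and put $m[\gamma]=\psi'(\theta[\gamma],\gamma)$. The proof of Lemma 2.1 shows that this solution is unique and Lipschitz in $c$.

The Mean-Field equations are the case $\gamma=\lambda$, up to an error of order $(\sum_i(\Sigma_{ii}-\lambda)^2)^{1/2}=O_P(\sqrt{p/n})$. Thus $u=m[\lambda]+o_P(1)$, while $\hat m=m[\hat\gamma]$.

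Uniformly in $\gamma\in[\hat\gamma,\lambda]$, we have $\|\Sigma-\gamma I\|_{\rm op}=o_P(1)$ and $\theta[\gamma]=W+o_P(\sqrt p)$, with $W$ as in Section A.3. By (A.3),
$$\partial_\gamma m[\gamma]=-\mathrm{Diag}(\psi'')(\Sigma-\gamma I)\partial_\gamma m[\gamma]-\tfrac12\psi'''(\theta[\gamma],\gamma)=-\tfrac12\psi'''(W,\lambda)+o_P(\sqrt p).$$
Integrating over $\gamma$ gives
$$q^\top(\hat m-u)=\tfrac12(\lambda-\hat\gamma)\Big(\sum_iq_i\mathbb E\psi'''(W_i,\lambda)+o_P(\sqrt p)\Big)+o_P(1).$$
Also,
$$\lambda-\hat\gamma=\frac{\lambda\hat\gamma}n\sum_i\hat v_i=\frac{\lambda^2}n\Big(\sum_i\mathbb E\psi''(W_i,\lambda)+o_P(p)\Big).$$
Theorem 3.1(b) finishes the proof. $\square$

**Proof of Corollary 4.1.** The theorems apply conditionally on $\beta^\star$, and $\upsilon_p$ is bounded below. In (a), $\nu$ is the conditional law of $\beta^\star$ given the data. The coverage is therefore $\mathbb E\,\nu(q^\top\beta\in\mathcal I)\to1-\alpha$.

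For (b), let $\vartheta_p^\star$ solve (2.4) with $\kappa'=p/n$ and $B\sim\mu^\star$. It converges to $(\gamma,\tau^2)$ by Lemma 2.2. Since $\mathcal G(\vartheta_p^\star,0)=O_P(\sqrt p/n)$, (A.12) gives $\vartheta_p-\vartheta_p^\star=O_P(\sqrt p/n)$.

At $(\vartheta_p^\star,0)$, both $\nabla_\vartheta M$ and $n\,\partial_t\mathcal G$ have the form $\sum_iq_if(\beta_i^\star)$ with $f$ odd and bounded. They are therefore $O_P(1)$. The table in Section A.2 gives $M_p=M(\vartheta_p^\star,0)+o_P(1)$ and $\dot\vartheta=O_P(1/n)$.

Write $\psi'$ and $\psi''$ for their values at $(\gamma B+\tau Z,\gamma)$. Then $\hat V\to\mathbb E\psi''$, and the variance in Theorem 3.2 tends to $\mathbb E\,\mathrm{Var}(\psi'\mid B)$, both in probability. By the Lindeberg CLT, $M_p-q^\top\beta^\star$ converges to a centered normal with variance $\mathrm{Var}\,\mathbb E[\psi'-B\mid B]$. Conditioning on $\beta^\star$ in the characteristic function gives
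$$q^\top(\hat m-\beta^\star)\xrightarrow{d}N\big(0,\mathbb E(\psi'-B)^2\big).$$
This proves (b). $\square$

## Appendix B. Proofs of the main lemmas

### B.1. Proof of Lemma A.1

*A Poincaré inequality.* Choose $a>a_+$ such that $(a-a_-)\sup_\theta\psi''(\theta,a)<1$. This is possible by (2.1) under (HT), and by Lemma C.1(b) under (LC).

Let $Q=aI-\Sigma$, so that $0\prec Q\preceq(a-a_-)I$. Writing $e^{\beta^\top Q\beta/2}$ as a Gaussian integral shows that $\nu$ is a mixture of the product measures $\bigotimes_i\mu_{c_i+\xi_i,a}$. The mixing variable $\xi$ has density proportional to
$$\exp\Big(-\tfrac12\xi^\top Q^{-1}\xi+\sum_i\psi(c_i+\xi_i,a)\Big).$$
The exponent is uniformly strongly concave. By the Brascamp–Lieb inequality, the law of $\xi$ has Poincaré constant $O(1)$.

Let $\mathrm{osc}_if$ be the oscillation of $f$ as $\beta_i$ ranges over $[-1,1]$. Then
$$|\partial_{\xi_i}\mathbb E[f\mid\xi]|=|\mathrm{Cov}(f,\beta_i\mid\xi)|\le\mathbb E[\mathrm{osc}_if\mid\xi].$$
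Using the Efron–Stein inequality for $\mathrm{Var}(f\mid\xi)$, we get
$$\mathrm{Var}_\nu f\lesssim\sum_i\mathbb E_\nu(\mathrm{osc}_if)^2.\tag{B.1}$$

*Appell polynomials.* Define symmetric tensors $P_k(\beta)$ by
$$E_u(\beta):=e^{u^\top\beta-\mathcal K(c+u)+\mathcal K(c)}=\sum_{k\ge0}\frac1{k!}P_k(\beta)[u^{\otimes k}].$$
Then $P_0=1$ and $\mathbb E_\nu P_k=0$ for $k\ge1$. Since $E_u(\beta+xe_i)=e^{xu_i}E_u(\beta)$, every symmetric $M$ satisfies
$$\mathrm{osc}_iP_k[M]\lesssim\sum_{j=1}^k\big|P_{k-j}\big[M[e_i^{\otimes j}]\big]\big|.$$
Also $\sum_i\|M[e_i^{\otimes j}]\|^2\le\|M\|^2$. Induction with (B.1) gives $\mathbb E_\nu P_k[M]^2\lesssim\|M\|^2$. The bilinear forms $\mathcal B_{k,l}(M,M')=\mathbb E_\nu\big[P_k[M]P_l[M']\big]$ thus have bounded norm.

Finally,
$$\mathcal K(c+u+u')-\mathcal K(c+u)-\mathcal K(c+u')+\mathcal K(c)=\log\Big(1+\sum_{k,l\ge1}\frac{\mathcal B_{k,l}(u^{\otimes k},u'^{\otimes l})}{k!\,l!}\Big).$$
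Compare the terms of bidegree $(k,l)$. On symmetric tensors, $\nabla^{k+l}\mathcal K(c)$ is a fixed finite linear combination of tensor products of the forms $\mathcal B_{k',l'}$. Such products have bounded norm, which proves (A.2). $\square$

### B.2. Proof of Lemma A.2

Let $\mathfrak c_j$ be the $j$th cumulant of $\sqrt nX_{11}$, and let $\mathcal D_j=\sum_a\partial_a^j$. For $k\ge1$ we claim that
$$\|\Phi_k-\mathbb E\Phi_k\|_{L^2}\lesssim n^{-2}+\sum_{j=1}^{20}\sum_{s=0}^{j\wedge k}n^{-j/2}b^{j-s}\|(\nabla^j\Phi)_{k-s}\|_{L^2},\tag{B.2}$$
$$\|\mathbb E\Phi_k\|\lesssim n^{-2}+\sum_{j=2}^{21}\sum_{s=1}^{j\wedge k}|\mathfrak c_j|\,n^{-j/2}b^{j-s}\|\mathbb E(\mathcal D_j\Phi)_{k-s}\|,\tag{B.3}$$
whenever the derivatives of $\Phi$ that occur are $O(n)$. This holds in every application below.

Both bounds use Leibniz's rule in the identity $\nabla_g^j\Phi_k=\frac{d^k}{dx^k}[x^j(\nabla^j\Phi)(xg)]$, together with two facts about a polynomial $R$ of degree at most $20$:
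$$\mathrm{Var}\,R(g_a)\lesssim\sum_{j\ge1}n^{-j}\|\mathbb ER^{(j)}(g_a)\|^2,\qquad\mathbb E[g_aR(g_a)]=\sum_{j\ge2}\frac{\mathfrak c_j(\lambda/n)^{j/2}}{(j-1)!}\,\mathbb ER^{(j-1)}(g_a).$$
The first holds because the numbers $\mathbb ER^{(j)}(g_a)$ determine the nonconstant coefficients of $R$ through a triangular system. The second is the cumulant expansion.

For (B.2), use the Efron–Stein inequality and apply the first fact to the Taylor polynomial of $\Phi_k$ in $g_a$. For (B.3), write $\Phi_k=\sum_ag_a(\partial_a\Phi)_{k-1}$ and apply the second fact in the same way. The Taylor remainders total $O(n^2(b/\sqrt n)^{21})=O(n^{-2})$.

Part (a) follows from (B.2) and (B.3) with $k=1$, since $\|\mathcal D_j\Phi\|\le\sqrt n\|\nabla^j\Phi\|$.

For (b), note that $n^{-j/2}b^{j-s}\lesssim n^{-(j+s)/4}$. Suppose that $n^{-1/2}\mathcal D_j\Phi$ is bounded and regular for each $j\ge2$. Every regular $\Phi$ has this property. So does $\Phi=\nabla^lK$ for $l\ge1$, by (A.2) with $M=\sum_ae_a^{\otimes j}$. Induction on $k$ in (B.3) gives, for all such $\Phi$,
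$$\|\mathbb E\Phi_k\|\lesssim n^{-k/4},\qquad k\ge1.\tag{B.4}$$

Write $N_k\lesssim x_n$ if $\|(\nabla^lK)_k\|_{L^2}\lesssim x_n$ for every fixed $l\ge1$ with $k+l\ge2$. By (A.2), $N_0\lesssim\sqrt n$ and $N_k\lesssim1$ for $k\ge1$. By (B.2) and (B.4), any valid bounds may be inserted on the right of
$$N_2\lesssim n^{-1/2}+n^{-1/4}N_2+n^{-1/2}N_1+n^{-1}N_0,$$
$$N_3\lesssim n^{-3/4}+n^{-1/4}N_3+n^{-1/2}N_2+n^{-1}N_1+n^{-3/2}N_0.$$
Two iterations give $N_2\lesssim n^{-1/2}$, and three more give $N_3\lesssim n^{-3/4}$. Then (B.2) yields $K_3-\mathbb EK_3=O_{L^2}(1/n)$.

It remains to bound $\mathbb EK_3$ by (B.3). The function $n^{-1/2}\mathcal D_jK$ is regular, so (B.4) bounds the terms with $s\le2$ by $O(n^{-(j+1)/4})=O(n^{-3/4})$. The terms with $s=3$ have $j\ge3$. Since $|\mathcal D_jK|\lesssim n$, they are $O(|\mathfrak c_j|n^{(1-j)/4})=O(\epsilon_n)$. $\square$

### B.3. Proof of Lemma A.3

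Let $g=G_i$ and $K(u)=\log\langle e^{u^\top r^{(i)}}\rangle^{(i)}$. Up to an affine function, $K$ is the function $\mathcal K$ of model $(i)$ composed with an affine map whose linear part has bounded operator norm. So $K$ satisfies (A.2).

Since $r=r^{(i)}-w_ig$, the marginal density of $\beta_i$ with respect to $\mu$ is proportional to
$$\exp\big(tq_i\beta_i+K(w_ig)-\tfrac12w_i^2\|g\|^2\big).$$
Given $w_i=x$, the vector $r$ has mean $\nabla K(xg)-xg$ and covariance $\nabla^2K(xg)$.

(a) For $|x|\le b_i$, Taylor's theorem gives
$$\langle g^\top r\mid w_i=x\rangle=\frac d{dx}\Big(K(xg)-\frac{x^2\|g\|^2}2\Big)=\xi_i-\gamma_ix+O(\rho_i),\qquad\rho_i=b_i\int_{-b_i}^{b_i}|K_3|\,dx.$$
By Lemma A.2(b), $\rho_i=O_{L^2}(b_i^2\epsilon_n)$. The variable $w_i$ ranges over an interval of length $2$. So the log-density of the marginal with respect to $\mu_{\theta_i,\gamma_i}$ has oscillation $O(\rho_i)$, which gives the first two estimates. Averaging the display gives the third. Taking its covariance with $\beta_i$ gives the fourth, because $(\Sigma\Omega)_{ii}=-\mathrm{Cov}(g^\top r,\beta_i)$.

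(b) The conditional mean and covariance of $r$ are $O(1)$-Lipschitz in $x$, and they equal $\bar r^{(i)}$ and $\Gamma^{(i)}$ at $x=0$. The covariance matrix of the conditional mean has trace $O(1)$. This proves the first bound, and it also shows that
$$\mathrm{tr}(\Gamma-\Gamma^{(i)})=\langle\mathcal D_2K(w_ig)-\mathcal D_2K(0)\rangle+O(1),$$
$$\|\bar r\|^2-\|\bar r^{(i)}\|^2=2\,\bar r^{(i)\top}(\bar r-\bar r^{(i)})+O(b_i^2).$$
For regular $\Phi$, Lemma A.2(a) gives
$$\sup_{|x|\le b_i}|\Phi(xg)-\Phi(0)|\le\int_{-b_i}^{b_i}|\Phi_1|\,dx=O_{L^2}(b_i^2/\sqrt n).$$
Apply this to three regular functions: $n^{-1/2}\mathcal D_2K(u)$, $n^{-1/2}\bar r^{(i)\top}(\nabla K(u)-u)$, and the tilted mean of $\sum_{j\ne i}q_j\beta_j$. The remaining bounds follow.

(c) Tensorize the variance over $z$ and the columns. By (b), the columns contribute $O(\sum_ib_i^4/n^2)$ for $\bar\vartheta$ and $O(\sum_i(q_i^2+b_i^4/n))$ for $\delta$. Lemma A.1 gives $\|\nabla_z\bar\vartheta\|\lesssim n^{-1/2}$ and $\|\nabla_z\delta\|\lesssim1$, so the Gaussian Poincaré inequality handles $z$.

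For the last claim, replace the factor $e^{-r_a^2/2}$ by $e^{-sr_a^2/2}$, with $s\in[0,1]$. The interaction matrix lies between two good matrices, so it is good. We have
$$\frac d{ds}\langle r_a\rangle_s=-\langle r_a\rangle_s\,\mathrm{Var}_s(r_a)-\tfrac12\big\langle(r_a-\langle r_a\rangle_s)^3\big\rangle_s.$$
The last term is bounded by Lemma A.1. Hence $|\bar r_a|\le|\langle r_a\rangle_0|+O(1)$. At $s=0$, the mean of $w$ is independent of row $a$ and has norm $O(\sqrt p)$. Thus $\langle r_a\rangle_0=O_{L^4}(1)$. $\square$

### B.4. Proof of Lemma A.4

Let $k$ be independent of $G_i$, with $|k^{(j)}(\xi)|\lesssim1+|\xi|$ for $j\le4$. Put $\epsilon_n'=|\mathfrak c_3|n^{-1/2}+n^{-1}$. We first show that, for all $t,t'$,
$$\mathbb E_ik(\xi_i(t))=\mathbb E_Zk(\bar\tau^{(i)}(t)Z)+O_{L^1}(\epsilon_n'),\qquad\mathbb E_i[\eta_i(t')k(\xi_i(t))]=O_{L^1}(\epsilon_n').\tag{B.5}$$

Regard both integrands as functions of $g=G_i$. Their third and fourth derivatives in $g_a$ are bounded by a constant times
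$$(1+|\bar r_a^{(i)}|^4)(1+\|g\|^2)(1+|g^\top\bar r^{(i)}|).$$
Lindeberg replacement by Gaussian entries therefore costs at most a constant times
$$(|\mathfrak c_3|n^{-3/2}+n^{-2})\sum_a(1+|\bar r_a^{(i)}|^4)=O_{L^1}(\epsilon_n').$$
For Gaussian $g$, the first identity in (B.5) is exact. Two integrations by parts show that the second expectation equals
$$\frac{\lambda^2}{n^2}\,\bar r^{(i)}(t)^\top\big(I-\Gamma^{(i)}(t')\big)\bar r^{(i)}(t)\ \mathbb E_ik''(\xi_i(t))=O(1/n).$$
This proves (B.5).

Now expand
$$f(\xi_i,\gamma_i)=f(\xi_i,\bar\gamma^{(i)})+\eta_i\,\partial_\gamma f(\xi_i,\bar\gamma^{(i)})+O_{L^1}(b_i^2/n).$$
By (B.5), $\mathbb E_if(\xi_i,\gamma_i)=\mathcal Ef(\bar\vartheta^{(i)})+O_{L^1}(b_i^2\epsilon_n)$.

Since $\partial_{\tau^2}\mathcal Ef=\frac12\mathcal E\partial_\xi^2f$, the Hessian of $\mathcal Ef$ is $O(b_i^2)$ on bounded sets. Linearizing at $\vartheta^\circ$ costs $O_{L^1}(b_i^2/n)$ by Lemma A.3(b,c). Replacing $\bar\vartheta^{(i)}$ by $\bar\vartheta$ in the linear term costs $O_{L^1}(b_i^3/n)=O_{L^1}(b_i^2\epsilon_n)$. $\square$

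### B.5. Proof of Lemma A.5

Write $\eta_i=\eta_i(0)$, $\gamma^\circ=\mathbb E\bar\gamma(t)$ and
$$\tilde v_i=\psi''(tq_i+\xi_i(t)+\gamma^\circ\beta_i^\star,\gamma^\circ).$$
Lemma A.3 gives $v_i(t)-\tilde v_i=O_{L^2}(b_i^2/\sqrt n)$. Replacing $v_i(t)$ by $\tilde v_i$ thus changes the sum by $O_{L^1}(1)$. By (B.5), $\sum_i\mathbb E_i[\eta_i\tilde v_i]=O_{L^1}(1)$.

It remains to bound $\sum_iY_i$, where $Y_i=Q_i(\eta_i\tilde v_i)$ and $Q_i=1-\mathbb E_i$. The $Q_i$ are commuting orthogonal projections, so $\mathbb E[Y_iY_j]=\mathbb E[(Q_jY_i)(Q_iY_j)]$. Hence
$$\mathbb E\Big(\sum_iY_i\Big)^2\le\sum_{i,j}\mathbb E(Q_jY_i)^2.$$
The diagonal terms total $O(p/n)$.

For $j\ne i$, apply Lemma A.3(b) in model $(i)$, and then (A.1):
$$\eta_i-\eta_i^{(j)}=O_{L^4}(b_j/n),\qquad\tilde v_i-\tilde v_i^{(j)}=O_{L^4}(b_j/\sqrt n).$$
Here $\tilde v_i^{(j)}$ is defined with the same $\gamma^\circ$. Since $Q_j$ annihilates $\eta_i^{(j)}\tilde v_i^{(j)}$, we get $Q_jY_i=O_{L^2}(b_j/n)$. The off-diagonal terms total $O(p\sum_jb_j^2/n^2)=O(1)$. No constant depends on $t$. $\square$

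## Appendix C. Proofs of Lemmas 2.1 and 2.2

In the setting of (A.3), write $v=\psi''$ and $\phi(x)=h(x-\psi')-\frac12d\gamma\,(x-\psi')^2$. Then
$$dm=\mathrm{Cov}(x,\phi),\qquad dv=\mathrm{Cov}((x-\psi')^2,\phi),\qquad\mathrm{Var}\,\phi=h\,dm-\tfrac12d\gamma\,dv.$$

**Lemma C.1.**

(a) We always have $(dm)^2\le\mathrm{Var}\,\phi$ and $(dv)^2\le4\,\mathrm{Var}\,\phi$.

(b) Under (LC), $\sup\{\gamma\psi''(\theta,\gamma):\theta\in\mathbb R,\ 0\le\gamma\le a\}<1$ for every finite $a$.

(c) Under (LC), $\mathrm{Var}\,\phi\ge\gamma(dm)^2+\gamma(dv)^2/(2v)$ for $\gamma\ge0$.

*Proof.* Part (a) is the Cauchy–Schwarz inequality, since $|x|\le1$ and $(x-\psi')^2\in[0,4]$.

For (b), let $\gamma>0$. By Caffarelli (2000), a probability law with a log-concave density relative to $N(0,1/\gamma)$ is the image of $N(0,1/\gamma)$ under a $1$-Lipschitz map. For $\mu_{\theta,\gamma}$ this map is bounded. Writing the variance as half the mean squared difference of two independent copies gives $\gamma\psi''<1$. The function $\gamma\psi''$ is continuous and tends to $0$ as $|\theta|\to\infty$, uniformly in $\gamma\in[0,a]$. Compactness gives (b).

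For (c), we follow the Bochner argument of Cordero-Erausquin, Fradelizi and Maurey (2004). Let $\gamma>0$. By convolving $\mu$ with a small Gaussian and passing to the limit, we may assume that the tilted density is $e^{-V}$, with $V$ smooth and $V''\ge\gamma$.

Put $Lf=f''-V'f'$. The functions $Lf$ with $f\in C_c^\infty$ are dense among centered functions in $L^2(e^{-V})$. Both sides of (c) are continuous in $\phi\in L^2$, so it suffices to take $\phi=-Lf$. Then $dm=\mathbb Ef'$ and $dv=2\,\mathrm{Cov}(x,f')$. Bochner's identity and the Poincaré inequality give
$$\mathrm{Var}\,\phi=\mathbb E(f'')^2+\mathbb E[V''(f')^2]\ge2\gamma\,\mathrm{Var}f'+\gamma(\mathbb Ef')^2\ge\frac{\gamma(dv)^2}{2v}+\gamma(dm)^2.\qquad\square$$

**Proof of Lemma 2.1.** Fix $\gamma\in[0,\lambda]$. Let $A=\Sigma-\gamma I$ and $D=\mathrm{Diag}(\psi''(\theta_i,\gamma))$. By (2.1) or Lemma C.1(b), $I+D^{1/2}AD^{1/2}$ is uniformly positive definite. In particular, $H\succ0$. The matrix
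$$(I+AD)^{-1}=I-AD^{1/2}(I+D^{1/2}AD^{1/2})^{-1}D^{1/2}$$
has bounded operator norm. By Hadamard's global inverse function theorem, $\theta\mapsto\theta+A\psi'(\theta,\gamma)$ is a diffeomorphism of $\mathbb R^p$. Its inverse $\theta(c,\gamma)$ is $O(1)$-Lipschitz in $c$ and $O(\sqrt p)$-Lipschitz in $\gamma$.

Define
$$\chi_c(\gamma)=\gamma+\frac{\lambda\gamma}n\sum_iv_i,\qquad v_i=\psi''(\theta_i(c,\gamma),\gamma).$$
We show that $\chi_c'\ge3/4$. Vary $\gamma$ with $d\gamma=1$ and $c$ fixed. Then $h=-A\,dm$, so
$$\mathcal V:=\sum_i\mathrm{Var}\,\phi_i=-dm^\top A\,dm-\frac12\sum_idv_i,\qquad\chi_c'=1+\frac\lambda n\sum_i(v_i+\gamma\,dv_i).$$

- Under (HT), $-dm^\top A\,dm\le\mathcal V/2$, so $\mathcal V\le|\sum_idv_i|$. Lemma C.1(a) gives $(\sum_idv_i)^2\le4p\mathcal V$. Hence $|\sum_idv_i|\le4p$ and $\chi_c'\ge1-4\lambda^2p/n\ge3/4$.
- Under (LC), $-dm^\top A\,dm\le\gamma\|dm\|^2$. Lemma C.1(c) gives $\gamma\sum_i(dv_i)^2/v_i\le|\sum_idv_i|$. By Cauchy–Schwarz, $\gamma|\sum_idv_i|\le\sum_iv_i$, so $\chi_c'\ge1$.

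Since $\chi_c(0)=0$ and $\chi_c(\lambda)>\lambda$, there is a unique solution of (2.2). Moreover, $|\chi_c-\chi_{c'}|\lesssim\sqrt p\,\|c-c'\|/n$. Together with the preceding bounds, this shows that $\mathcal T^{-1}$ is Lipschitz on the range of $\mathcal T$. The map $\mathcal T$ is Lipschitz because the derivatives of $\psi$ are bounded.

To obtain (2.3), rewrite (A.3) and the first equation in (A.6) as
$$Hm^q=q-\tfrac12\gamma^q\hat s,\qquad v_i^q=\hat s_im_i^q-\tfrac12\gamma^q\hat\varrho_i,$$
and solve the second equation in (A.6) for $\gamma^q$. The denominator in (2.3) equals $2n\chi_c'(\hat\gamma)/(\lambda\hat\gamma)$, which is positive. $\square$

**Proof of Lemma 2.2.** For $\kappa'=0$, the only solution is $\gamma=\tau^2=\lambda$, and it is nondegenerate.

Let $\kappa'>0$. At any solution, write $m,v$ for $\psi',\psi''$ evaluated at $(\gamma B+\tau Z,\gamma)$, and put $w=m-B$ and $\omega=\tau/\gamma$. Suppose $(d\gamma,d\tau)$ is in the kernel of the Jacobian. Differentiating (2.4) and using $\mathbb E[Zm]=\tau\mathbb Ev$, we get
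$$\kappa'\mathbb E\,dv=-d\gamma/\gamma^2,\qquad\kappa'\mathbb E[w\,dm]=\omega\,d\omega,\qquad\kappa'\mathbb E[Z\,dm]=d\omega-\sigma^2d\tau.$$
Here $h=Z\,d\tau-w\,d\gamma$, so
$$\mathcal V:=\kappa'\mathbb E\,\mathrm{Var}\,\phi=\gamma(d\omega)^2-\sigma^2(d\tau)^2+\frac{(d\gamma)^2}{2\gamma^2}.\tag{C.1}$$
Put $N^2=\kappa'\mathbb E(dm)^2$. Since $\kappa'\mathbb Ew^2\le\omega^2$, Cauchy–Schwarz gives $|d\omega|\le N$ and $|d\omega-\sigma^2d\tau|\le\sqrt{\kappa'}N$.

Suppose $\lambda^2\kappa'\le1/16$. Using $\gamma\le\lambda$ and Lemma C.1(a), the first two terms in (C.1) total at most
$$2\lambda\,|d\omega|\,|d\omega-\sigma^2d\tau|\le2\lambda\sqrt{\kappa'}N^2\le\mathcal V/2.$$
The last term equals $\frac12\gamma^2(\kappa'\mathbb E\,dv)^2\le2\lambda^2\kappa'\mathcal V\le\mathcal V/8$. So $\mathcal V=0$, which forces $d\gamma=d\omega=0$.

Under (LC), Lemma C.1(c) and Cauchy–Schwarz give
$$\mathcal V\ge\gamma(d\omega)^2+\frac{(d\gamma)^2}{2\gamma^2}\cdot\frac1{\gamma\kappa'\mathbb Ev}.$$
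Since $\gamma\kappa'\mathbb Ev=1-\gamma\sigma^2<1$, comparison with (C.1) forces $d\gamma=d\tau=0$.

Thus every solution is nondegenerate, and the same is true for every ratio in $[0,\kappa']$. All these solutions lie in the compact set
$$(\sigma^2+\kappa')^{-1}\le\gamma\le\lambda,\qquad\sigma^2\le\omega^2\le\sigma^2+\kappa'\,\mathbb E(1+|B|)^2.$$
By compactness and the implicit function theorem, the number of solutions is locally constant in the ratio. It equals one at ratio $0$, so it equals one at $\kappa'$. $\square$
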